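\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\kl}[2]{\mathrm{KL}(#1\,\|\,#2)}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\osc}{osc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Polyhedral mean-field variational inference\\
at every condition number}
\author{Claude}
\date{Autonomous unpublished manuscript}

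\begin{document}
\maketitle

\begin{abstract}
Mean-field variational inference approximates a target $\pi$ on $\R^d$ by the
KL-optimal product measure $\pi^\star$. We construct a single polyhedral cone
with $O(dJ)$ parameters that attains the mean-field objective up to $O(d/J^3)$
for \emph{every} log-concave target, without smoothness or strong convexity. For
strongly log-concave targets with condition number $\kappa\in[2,\infty]$, we show
that (1) its objective gap and its Wasserstein distance to $\pi^\star$ are
optimal among polyhedral sets of the same size, up to universal constants, and
(2) its KL minimizer has normalized squared Wasserstein error
$O(d\,(\kappa\wedge J)(\kappa\wedge J^2)/J^6)$. In high dimension the last rate is
exact for our cone, and no translation-invariant polyhedral set improves on it
when $\kappa\le J$.
\end{abstract}

\section{Introduction}

This paper asks how large a polyhedral subset of the Wasserstein space must be in
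order to solve mean-field variational inference (VI), and how the answer depends
on the conditioning of the target.

Given $\pi\propto\exp(-V)$ on $\R^d$, mean-field VI \cite{BKM} seeks
\begin{equation}\label{eq:mf}
  \pi^\star\in\operatorname*{arg\,min}_{\mu\in\cP(\R)^{\otimes d}}\kl{\mu}{\pi}\,.
\end{equation}
Jiang, Chewi, and Pooladian \cite{JCP} made this problem finite-dimensional by
restricting it to a \emph{polyhedral set} $\cP_\diamond$, whose elements are
pushforwards of a reference measure under conic combinations of finitely many
compatible transport maps. Their guarantees rest on an approximation theorem
\cite[Theorem 5.9]{JCP}. If $\ell\,\Id\preceq\nabla^2V\preceq L\,\Id$ and
$\kappa=L/\ell$, then the KL minimizer $\pi^\star_\diamond$ over $\cP_\diamond$
satisfies $\sqrt\ell\,W_2(\pi^\star_\diamond,\pi^\star)\le\eps$ for dictionaries
of size
\begin{equation}\label{eq:old}
  \widetilde O\Bigl(\frac{\kappa^2d^{3/2}}{\eps}\Bigr)\ \text{(piecewise linear)}
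  \qquad\text{or}\qquad
  \widetilde O\Bigl(\frac{\kappa^{3/2}d^{5/4}}{\eps^{1/2}}\Bigr)\ \text{(higher order)}\,.
\end{equation}
These bounds grow quickly with $\kappa$. They give nothing for a posterior with an
$\ell_1$ penalty or a hard constraint, where $\kappa=\infty$. We show that a
condition number is not needed at all, and we quantify what is gained when it is
finite.

\subsection*{Main contributions}

\paragraph*{Approximation at every condition number.}
We construct a cone $\cP_J$ with $(4J+1)\,d$ parameters that does not depend on
$\ell$ or $L$. It attains the optimal value of \eqref{eq:mf} up to $O(d/J^3)$ for
all log-concave targets, and even for potentials that are only convex in each
coordinate (Theorem~\ref{thm:free}). For $\kappa\in[1,\infty]$, its KL minimizer
meets the guarantee of \cite{JCP} with
\begin{equation}\label{eq:new}
  O\Bigl(\min\Bigl\{\frac{d^{4/3}}{\eps^{2/3}}\,,\
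  \frac{\kappa^{1/5}d^{6/5}}{\eps^{2/5}}\,,\
  \frac{\kappa^{1/3}d^{7/6}}{\eps^{1/3}}\Bigr\}\Bigr)
\end{equation}
parameters (Theorem~\ref{thm:main}). The first term is free of $\kappa$. The third
alone improves every exponent in \eqref{eq:old} and has no logarithmic factors.

\paragraph*{Lower bounds.}
For the objective gap and for the distance to $\pi^\star$, we prove matching lower
bounds against all polyhedral sets of product measures, jointly in $d$, $J$, and
$\kappa\ge2$ (Theorem~\ref{thm:lower}). We also show that in high dimension the KL
minimizer can be farther from $\pi^\star$ than the best approximation, by a factor
of order $\sqrt\kappa$. This makes all three regimes of \eqref{eq:new} exact for
our cone, and the third optimal among translation-invariant polyhedral sets, once
$d$ is large enough (Theorem~\ref{thm:amp}). Whether a different polyhedral set
can improve the first two regimes for the KL minimizer is left open.

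\paragraph*{Organization.}
Section~\ref{sec:background} fixes notation. Section~\ref{sec:cone} builds the cone
and studies it in one dimension. Section~\ref{sec:mfvi} contains the results on
mean-field VI\@. Proofs are collected in the appendices.

\subsubsection*{Related work}

The polyhedral framework is due to \cite{JCP}, and has since been carried to
star-structured \cite{SWZCP} and radial \cite{GCFP} families. Nyl\"of et al.\
\cite{Nyl} obtained $\widetilde O(\sqrt\kappa)$ outer iterations for mean-field VI
by treating the entropy proximally, following the Gaussian case \cite{DBCS}; see
also \cite{Ush}. Their finite-dimensional family contains the piecewise linear maps
of \cite{JCP}, and their approximation guarantee extends the one given there. To
our knowledge, \eqref{eq:old} is still the best published bound on the size. Other
approaches to \eqref{eq:mf} use coordinate ascent \cite{AL,LZ} or particles
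\cite{DWZZ,NV}. The structure of $\pi^\star$ for strongly log-concave targets is
studied in \cite{LMY}.

Several of our tools are classical. We use Bobkov's description of log-concavity
through quantiles \cite{Bob}, graded meshes \cite{Rice}, and the convex order
\cite{SS}. Lemma~\ref{lem:cea} is a nonlinear relative of C\'ea's lemma and of the
elliptic projection in finite element analysis \cite{Cia,Whe}. Averaging arguments
for Kolmogorov widths are standard \cite{Pin}, and half-integer rates such as our
$J^{-5/2}$ are familiar from widths of multiply monotone functions \cite{GKL}.

\section{Background on quantile maps}\label{sec:background}

We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$, and $a\asymp b$
if also $b\lesssim a$. Let $\rho$ be uniform on $(0,1)^d$. A product measure with
finite second moment equals $\mu_q\coloneqq q_\sharp\rho$, where
$q(u)=(q_1(u_1),\dots,q_d(u_d))$ collects its quantile functions. In the norm of
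$L^2(0,1)^d$ we have $W_2(\mu_q,\mu_{\tilde q})=\|q-\tilde q\|$. Composing with the
Gaussian distribution function $\Phi$ gives the Gaussian reference used in
\cite{JCP}.

Set $\cF(q)\coloneqq\kl{\mu_q}{\pi}$. If $\mu_q$ has a density, then
\[
  \cF(q)=\cV(q)+\sum_{i=1}^d\cH(q_i)+\log Z\,,\qquad
  \cV(q)\coloneqq\int V\circ q\dd\rho\,,\quad
  \cH(q_i)\coloneqq-\int_0^1\log q_i'\,,
\]
where $Z=\int e^{-V}$ and $q_i'$ is the almost-everywhere derivative. Otherwise
$\cF(q)=\infty$. The potential $V:\R^d\to\R\cup\{\infty\}$ is always lower
semicontinuous, with $0<Z<\infty$. We use two assumptions.
\begin{enumerate}[leftmargin=4em]
\item[$(\mathsf{CC})$] $V$ is convex in each coordinate separately, and
$V(x)\ge c|x|-C$ for some $c,C>0$.
\item[$(\mathsf{SC})$] $V$ is $\ell$-strongly convex with $\ell>0$, and
$L\in[\ell,\infty]$. If $L<\infty$, then $V$ is differentiable and $\nabla V$ is
$L$-Lipschitz. We put $\kappa\coloneqq L/\ell\in[1,\infty]$.
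\end{enumerate}
Every log-concave density satisfies $(\mathsf{CC})$. So do some non-log-concave
ones, such as matrix factorization posteriors with Gaussian noise and priors. The
constants $c,C$ will not enter any bound.

The entropy term is convex in $q$ \cite{McC}. Under $(\mathsf{SC})$, the functional
$\cF$ is therefore $\ell$-strongly convex, and it is lower semicontinuous. It has a
unique minimizer on each closed convex set of quantile maps on which it is not
identically infinite. Writing $\pi^\star=\mu_{q^\star}$,
\begin{equation}\label{eq:growth}
  \tfrac\ell2\,\|q-q^\star\|^2\le\cF(q)-\cF(q^\star)\,.
\end{equation}
Optimality in each factor gives the mean-field equations
\begin{equation}\label{eq:mfe}
  \pi_i^\star\propto e^{-V_i}\,,\qquad
  V_i(x_i)=\int V(x)\prod_{j\ne i}\pi_j^\star(\mathrm dx_j)\,,
\end{equation}
so each $\pi_i^\star$ satisfies $(\mathsf{SC})$ with the same $\ell$ and $L$.

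Finally, let $\nu$ be a log-concave density on $\R$ with quantile function $q$. Its
\emph{profile} $I\coloneqq\nu\circ q=1/q'$ is positive and concave on $(0,1)$
\cite[Proposition A.1]{Bob}. This will be our source of regularity in the absence
of smoothness.

\section{A polyhedral cone for log-concave measures}\label{sec:cone}

Fix an integer $J\ge1$. Divide $[0,1]$ into $2J$ cells using the knots
\[
  u_j\coloneqq\tfrac12\,(j/J)^7\quad\text{and}\quad 1-u_j\,,\qquad 0\le j\le J\,.
\]
Let $\cC_J$ be the set of continuous nondecreasing functions that are polynomials
of degree at most two on each cell, and let
\[
  \cP_J\coloneqq\{\mu_q: q\in\cC_J^d\}\,.
\]
For a cell $[s,s+h]$, put $t(u)=0\vee\frac{u-s}{h}\wedge1$. The derivatives of
$t^2$ and $2t-t^2$ generate the nonnegative affine functions on that cell. Thus
$\cP_J$ is a cone with $4Jd$ generators, augmented by translations, in the sense of
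\cite{JCP}.

We approximate a log-concave measure in two ways. Recall that
$\tilde\nu\le_{\rm cx}\nu$ means $\int f\dd\tilde\nu\le\int f\dd\nu$ for all convex
$f$.

\begin{proposition}[Approximation in the convex order]\label{prop:cx}
Let $\nu$ be a log-concave density on $\R$ with quantile function $q$. There is
$\tilde q\in\cC_J$ whose law $\tilde\nu$ has a density and satisfies
\[
  \tilde\nu\le_{\rm cx}\nu\,,\qquad\cH(\tilde q)-\cH(q)\lesssim J^{-3}\,.
\]
\end{proposition}

Replacing $\nu$ by $\tilde\nu$ cannot increase a convex potential energy, however
rough the potential is. The second approximation minimizes the Bregman divergence
of the entropy. Let $\phi(t)\coloneqq t-1-\log t$.

\begin{proposition}[Entropy projection]\label{prop:proj}
Let $\nu$ satisfy $(\mathsf{SC})$ on $\R$, with quantile function $q$ and profile
$I$. The functional $f\mapsto\int_0^1\phi(If')$ has a minimizer $\hat q$ over
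$\cC_J$ such that
\[
  \int_0^1\phi(I\hat q')\lesssim\frac{\kappa\wedge J}{J^4}\,,\qquad
  \ell\,\|\hat q-q\|^2\lesssim\frac{\kappa\wedge J}{J^6}\,.
\]
\end{proposition}

Both are proved in Appendix~\ref{app:cone}. The rates stop deteriorating at
$\kappa=J$ because concavity bounds the \emph{total} curvature of $\log I$ on each
dyadic interval. A larger $\kappa$ only allows this curvature to concentrate, and
concentration inside a single cell costs nothing further.

\section{Application to mean-field variational inference}\label{sec:mfvi}

We first pass from one dimension to $d$ dimensions, then prove lower bounds, and
finally turn to computation.

\subsection{Approximating the mean-field solution}\label{sec:upper}

Proposition~\ref{prop:cx} can be applied one coordinate at a time, which gives the
following bound.

\begin{theorem}[Approximation without a condition number]\label{thm:free}
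Under $(\mathsf{CC})$, for every product measure $\mu$ there is
$\tilde\mu\in\cP_J$ with
\[
  \kl{\tilde\mu}{\pi}\le\kl{\mu}{\pi}+C_0\,d/J^3\,,
\]
where $C_0$ is universal.
\end{theorem}

For finite $\kappa$ one can do better. We split the objective gap into a potential
part and an entropy part.

\begin{lemma}\label{lem:split}
Assume $(\mathsf{SC})$ with $L<\infty$. Let $\mu_{q^\star}$ solve \eqref{eq:mfe},
and let $I_i$ be the profiles of its factors. If $\mu_q$ has a density, then
$\cF(q)-\cF(q^\star)=\cD(q)+\cB(q)$, where
\begin{align*}
  \cD(q)&\coloneqq\cV(q)-\cV(q^\star)-\langle\nabla\cV(q^\star),q-q^\star\rangle\,,\\
  \cB(q)&\coloneqq\sum_{i=1}^d\Bigl(\int_0^1\phi(I_iq_i')+\int_0^1I_i\dd q_i^{\rm s}\Bigr)\,,
\end{align*}
and $\mathrm dq_i^{\rm s}$ is the singular part of the measure $\mathrm dq_i$. In
particular, $\mu_{q^\star}$ is the minimizer in \eqref{eq:mf}.
\end{lemma}

We set $\cB(q)=\infty$ if $\mu_q$ has no density. Then $\cB$ is convex, because it
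differs from the entropy term by an affine function.

\begin{lemma}[Comparison with the entropy projection]\label{lem:cea}
Assume $(\mathsf{SC})$ with $L<\infty$. Let $\cK$ be a convex set of quantile maps.
Suppose that $q$ minimizes $\cF$ over $\cK$ and $\hat q$ minimizes $\cB$ over
$\cK$, with finite values. Then
\[
  \ell\,\|q-q^\star\|^2\le\langle\nabla\cD(q),q-q^\star\rangle
  \le L\,\|\hat q-q^\star\|^2\,.
\]
\end{lemma}

The corresponding estimates in \cite{JCP,GCFP} also contain the error in the
\emph{Jacobian} of the approximating map, which converges one order more slowly.
Choosing $\hat q$ as the comparison map removes that term.

\begin{theorem}[Main approximation theorem]\label{thm:main}
Assume $(\mathsf{SC})$ with $\kappa\in[1,\infty]$. Then $\kl{\cdot}{\pi}$ has a
unique minimizer $\pi_J^\star$ over $\cP_J$, and
\begin{align}
  \kl{\pi_J^\star}{\pi}-\kl{\pi^\star}{\pi}
  &\lesssim d\,\frac{\kappa\wedge J}{J^4}\,,\label{eq:gap}\\
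  \inf_{\mu\in\cP_J}\ell\,W_2^2(\mu,\pi^\star)
  &\lesssim d\,\frac{\kappa\wedge J}{J^6}\,,\label{eq:best}\\
  \ell\,W_2^2(\pi_J^\star,\pi^\star)
  &\lesssim d\,\frac{(\kappa\wedge J)(\kappa\wedge J^2)}{J^6}\,.\label{eq:min}
\end{align}
\end{theorem}

The right side of \eqref{eq:min} equals
$d\min\{J^{-3},\kappa J^{-5},\kappa^2J^{-6}\}$, which gives \eqref{eq:new} for
$\eps\in(0,1]$.

Lemma~\ref{lem:cea} also improves the guarantee for the piecewise linear family
that is implemented in \cite{JCP}. There the reference is standard Gaussian, and
$[-R,R]$ is cut into intervals of length $\delta$. Each coordinate map is
continuous, has constant slope at least $L^{-1/2}$ on each interval, and has slope
$L^{-1/2}$ outside $[-R,R]$.

\begin{corollary}\label{cor:linear}
Assume $(\mathsf{SC})$ with $L<\infty$, and let $R\ge1$ and $\delta\le1/R$. The KL
minimizer over this family satisfies
$\ell\,W_2^2(\pi_\diamond^\star,\pi^\star)\lesssim\kappa d\,(\delta^4+e^{-R^2/2})$.
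Hence $\widetilde O(\kappa^{1/4}d^{5/4}/\eps^{1/2})$ generators suffice, in place
of $\widetilde O(\kappa^2d^{3/2}/\eps)$.
\end{corollary}

\subsection{Lower bounds for polyhedral sets}\label{sec:lower}

Say that a nonempty family $\cP$ of product measures has \emph{dimension at most
$N$} if its quantile maps lie in an $N$-dimensional affine subspace of
$L^2(0,1)^d$. This covers every polyhedral set of product measures with $N$
parameters, whatever its reference measure and however the parameters are shared
among coordinates. Indeed, such a set is isometric to a convex subset of a
Euclidean space of dimension at most $N$ \cite[Section 3.2]{JCP}, and an isometry
from a convex set into a Hilbert space is affine. Our cone has dimension
$(4J+1)\,d\le5Jd$.

\begin{theorem}[Optimality of \eqref{eq:gap} and \eqref{eq:best}]\label{thm:lower}
Let $d,J\ge1$, $\ell>0$, and $\kappa\in[2,\infty]$. Let $\cP$ have dimension at
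most $5Jd$. There is a smooth product target $\pi=\pi^\star$ satisfying
$(\mathsf{SC})$ such that every $\mu\in\cP$ obeys
\[
  \kl{\mu}{\pi}\gtrsim d\,\frac{\kappa\wedge J}{J^4}\,,\qquad
  \ell\,W_2^2(\mu,\pi^\star)\gtrsim d\,\frac{\kappa\wedge J}{J^6}\,.
\]
\end{theorem}

Taking $\kappa=\infty$ shows that Theorem~\ref{thm:free} is optimal too. It remains
to explain the factor $\kappa\wedge J^2$ between \eqref{eq:best} and
\eqref{eq:min}. We construct a potential that adds up the small biases of $d-1$
marginals and turns them into a displacement of the last one.

\begin{theorem}[The error of the KL minimizer]\label{thm:amp}
Let $\ell>0$, $\kappa\in[2,\infty]$, and $d\ge(\kappa\wedge J)^2J^2$.
\begin{enumerate}
\item If $\cP$ has dimension at most $5Jd$, there is a smooth target satisfying
$(\mathsf{SC})$ such that every $\mu\in\cP$ with $\int\nabla V\dd\mu=0$ obeys
\[
  \ell\,W_2^2(\mu,\pi^\star)\gtrsim d\,(\kappa\wedge J)^2/J^6\,.
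\]
This applies to every KL minimizer over $\cP$ if $\cP$ is closed under translations.
\item There is a smooth target satisfying $(\mathsf{SC})$ such that
\[
  \ell\,W_2^2(\pi_J^\star,\pi^\star)\gtrsim d\,(\kappa\wedge J)(\kappa\wedge J^2)/J^6\,.
\]
\end{enumerate}
\end{theorem}

We can now read off the optimal sizes. Let $\kappa\ge2$ and $\eps\le1$, and suppose
that $w\coloneqq d/\eps^2$ exceeds a large universal constant. The least dimension
of a family that meets each requirement, for all targets satisfying
$(\mathsf{SC})$, is the following up to universal constants.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll}
\hline
Requirement & Optimal dimension\\
\hline
Objective gap at most $\eps^2$ & $d\min\{w^{1/3},(\kappa w)^{1/4}\}$\\
Some member within $\eps/\sqrt\ell$ of $\pi^\star$ & $d\min\{w^{1/5},(\kappa w)^{1/6}\}$\\
KL minimizer within $\eps/\sqrt\ell$ of $\pi^\star$ & $d\,(\kappa^2w)^{1/6}$\\
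\hline
\end{tabular}
\end{center}
The lower bound in the last row is for translation-invariant families and for
$d\ge C\kappa^4/\eps$, with $C$ a large universal constant. In that range
$J=\lfloor c\,(\kappa^2w)^{1/6}\rfloor$ satisfies $J\ge\kappa$ and
$d\ge\kappa^2J^2$, so Theorem~\ref{thm:amp} applies.

\subsection{Computational guarantees}\label{sec:alg}

To compute $\pi_J^\star$ we use the accelerated proximal gradient method, as
proposed for mean-field VI in \cite{Nyl}. Let $x^\circ$ minimize $V$, and set
$q_i^{(0)}(u)=p_i^{(0)}(u)=x_i^\circ+(u-\frac12)/\sqrt L$. Iterate
\begin{align*}
  q^{(t+1)}&=\operatorname*{arg\,min}_{q\in\cC_J^d}\Bigl\{
  \langle\nabla\cV(p^{(t)}),q\rangle+\frac L2\,\|q-p^{(t)}\|^2+\sum_i\cH(q_i)\Bigr\}\,,\\
  p^{(t+1)}&=q^{(t+1)}+\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\,(q^{(t+1)}-q^{(t)})\,.
\end{align*}
The minimization splits into $d$ convex problems in $4J+1$ variables, which require
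no further access to $V$.

\begin{corollary}[End-to-end guarantee]\label{cor:alg}
Assume $(\mathsf{SC})$ with $L<\infty$, and let $\eps\in(0,1]$. With $dJ$ of the
order \eqref{eq:new}, the iterates satisfy
$\sqrt\ell\,W_2(\mu_{q^{(t)}},\pi^\star)\le\eps$ after
$t=O(\sqrt\kappa\log(2\kappa d/\eps))$ steps.
\end{corollary}

The iteration count is that of \cite{Nyl}; the gain lies in the size of each
iteration. The statement assumes exact gradients of $\cV$ and exact proximal steps.

\section{Conclusion}

Convexity alone makes mean-field VI finite-dimensional, with an optimal objective
gap of order $d/J^3$. Smoothness improves this gap only when the number of
parameters per coordinate exceeds $\kappa$.

Two questions about the Wasserstein error of the KL minimizer remain. We do not
know whether another polyhedral set can beat \eqref{eq:min} when $\kappa\gg J$. We
also do not know the exact dependence on $\kappa$ when $d<(\kappa\wedge J)^2J^2$,
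where the answer lies between \eqref{eq:best} and \eqref{eq:min}.

\appendix

\section{Proofs for Section~\ref{sec:cone}}\label{app:cone}

We give the estimates on $(0,\frac12]$. Those on the other half follow by
reflection. Let $A_j\coloneqq[u_{j-1},u_j]$, of length $h_j\asymp j^6/J^7$.

If $f$ is positive and concave on $(0,1)$, then $f(u)/u$ is nonincreasing and
$f(u)/(1-u)$ is nondecreasing. Hence $|(\log f)'(u)|\le1/u$ on $(0,\frac12]$, and
\begin{equation}\label{eq:osc}
  \osc_{A_j}\log f\lesssim\frac1j\quad(j\ge2)\,,\qquad
  \frac{u}{u_1}\le\frac{f(u)}{f(u_1)}\le2\quad(0<u\le u_1)\,.
\end{equation}
We also use the elementary inequality
\begin{equation}\label{eq:phi}
  |t-1|\lesssim\phi(t)+\sqrt{\phi(t)}\,.
\end{equation}

Let $I$ be the profile of $\nu$. Put $b\coloneqq q'=1/I$, which is convex, and
$\beta\coloneqq\log I$, which is concave. Using right derivatives, define
\[
  \eta_1\coloneqq1\,,\qquad
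  \eta_j\coloneqq h_j\,\bigl(\beta'(u_{j-1})-\beta'(u_j)\bigr)+j^{-2}
  \quad(2\le j\le J)\,.
\]

\begin{lemma}\label{lem:budget}
We have $j^{-2}\le\eta_j\lesssim j^{-1}$ and
\[
  \sum_{k=j}^J\frac{\eta_k}{k^2}\lesssim j^{-3}\,,\qquad
  \sum_{j=1}^Jj^s\eta_j\lesssim J^{s-1}\quad(s=2,4,5)\,.
\]
Under $(\mathsf{SC})$ we also have $b(u)\lesssim\ell^{-1/2}/u$ on $(0,\frac12]$ and
$\eta_j\lesssim(\kappa\wedge J)/j^2$.
\end{lemma}

\begin{proof}
Let $2\le n\le J$. Over the indices $n\le j<2n$ with $j\le J$, the nonnegative
increments $\beta'(u_{j-1})-\beta'(u_j)$ sum to at most
$2/u_{n-1}\lesssim(J/n)^7$, while $h_j\lesssim n^6/J^7$. So the corresponding
$\eta_j$ sum to $O(1/n)$. This also holds for $n=1$. The first claims follow by
summing over dyadic blocks.

Under $(\mathsf{SC})$, the variance of $\nu$ is at most $1/\ell$ by the
Brascamp--Lieb inequality. A density bounded by $M$ has variance at least
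$1/(12M^2)$, so $\sup I\gtrsim\sqrt\ell$. By concavity,
$I(u)\ge2uI(\frac12)\ge u\sup I\gtrsim\sqrt\ell\,u$.

If $L<\infty$, then $I'=-V'\circ q$ is locally Lipschitz and $-I''\le L/I$ almost
everywhere. Thus $-\beta''\le L/I^2+(\beta')^2\lesssim\kappa/u^2$. Since
$h_j/u_{j-1}\lesssim1/j$ for $j\ge2$, this gives $\eta_j\lesssim\kappa/j^2$. In all
cases $\eta_j\lesssim1/j\le J/j^2$.
\end{proof}

On each cell, let $p$ minimize $\int\phi(Ip)$ among nonnegative affine functions. A
minimizer exists by coercivity and Fatou's lemma.

\begin{lemma}\label{lem:cell}
For $1\le j\le J$,
\[
  \int_{A_j}(Ip-1)=0\,,\qquad
  \int_{A_j}\phi(Ip)\lesssim h_j\eta_j^2\,,\qquad
  \sup_{A_j}|Ip-1|\lesssim\eta_j\,.
\]
\end{lemma}

\begin{proof}
The competitors below show that the minimum is finite. The first identity then
follows by differentiating $t\mapsto\int_{A_j}\phi(tIp)$ at $t=1$.

Let $j=1$. By \eqref{eq:osc}, the constant $p_0=1/I(u_1)$ satisfies
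$\phi(Ip_0)\le1+\log(u_1/u)$, which gives the second claim. A nonnegative affine
function satisfies $\int_0^{u_1}p(u)\,(u/u_1)\dd u\ge u_1\max p/6$. The first
identity and \eqref{eq:osc} then give $Ip\le12$.

Let $j\ge2$, and let $p_0\ge b$ be the chord of $b$ over $A_j$. By \eqref{eq:osc},
$b\asymp b(u_j)$ on $A_j$ and $\osc_{A_j}b\lesssim b(u_j)/j$. Since
$b'=-\beta'b$,
\[
  0\le p_0-b\le h_j\osc_{A_j}b'
  \lesssim h_j\,b(u_j)\Bigl(\beta'(u_{j-1})-\beta'(u_j)+\frac1{ju_{j-1}}\Bigr)
  \lesssim b(u_j)\,\eta_j\,.
\]
As $\phi(t)\le(t-1)^2/2$ for $t\ge1$, the second claim follows. By \eqref{eq:phi}
and Cauchy--Schwarz, the average of $|Ip-1|$ over $A_j$ is $O(\eta_j)$. So the
average of $|p-p_0|$ is $O(b(u_j)\,\eta_j)$. Because $p-p_0$ is affine, the same
bound holds for its supremum norm. This proves the third claim.
\end{proof}

In particular $p$ vanishes at finitely many points at most, so the quantile
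functions built from it below define measures with densities.

\begin{proof}[Proof of Proposition~\ref{prop:cx}]
Two measures with the same finite mean satisfy $\tilde\nu\le_{\rm cx}\nu$ if and
only if $\int_0^s\tilde q\ge\int_0^sq$ for all $s\in(0,1)$
\cite[Theorem 3.A.5]{SS}. If $\bar q$ denotes the mean, Fubini's theorem gives
\[
  \int_0^s(\bar q-q)=\int_0^1G_s\,q'\,,\qquad G_s(u)\coloneqq s\wedge u-su\,.
\]
It therefore suffices to match the means and to ensure
$\int G_s\tilde q'\le\int G_sb$ on every cell, for every $s$.

Let $f\coloneqq G_sb=G_s/I$. This is a ratio of positive concave functions, so
$\osc_{A_j}\log f\lesssim1/j$ for $j\ge2$, uniformly in $s$. By
Lemma~\ref{lem:cell},
\[
  \int_{A_j}G_s\,(p-b)=\int_{A_j}(f-f(u_j))\,(Ip-1)\le\tau_j\int_{A_j}G_sb\,,
  \qquad\tau_j\coloneqq\frac{C\eta_j}{j}\,,
\]
for a universal $C$. The final inequality also holds for $j=1$, where
$p\lesssim b$. Define $\tilde q'\coloneqq p/(1+\tau_j)$ on $A_j$, and choose the
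additive constant to match the mean. Then $\tilde q\in\cC_J$ and
$\tilde\nu\le_{\rm cx}\nu$.

The first identity of Lemma~\ref{lem:cell} gives
$-\int_{A_j}\log(Ip)=\int_{A_j}\phi(Ip)$. Hence the left half of the interval
contributes to $\cH(\tilde q)-\cH(q)=-\int\log(I\tilde q')$ at most
\[
  \sum_j\Bigl(\int_{A_j}\phi(Ip)+h_j\tau_j\Bigr)
  \lesssim\sum_j\frac{h_j\eta_j}{j}
  \lesssim J^{-7}\sum_jj^5\eta_j\lesssim J^{-3}\,.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:proj}]
Define $\hat q$ by $\hat q'=p$ and $\hat q(\frac12)=q(\frac12)$. It is a minimizer,
because derivatives of elements of $\cC_J$ can be chosen independently on different
cells. By Lemmas~\ref{lem:budget} and~\ref{lem:cell},
\[
  \int_0^{1/2}\phi(Ip)\lesssim\sum_jh_j\eta_j^2
  \lesssim\frac{\kappa\wedge J}{J^7}\sum_jj^4\eta_j
  \lesssim\frac{\kappa\wedge J}{J^4}\,.
\]

Let $r\coloneqq\sqrt\ell\,(\hat q-q)$, so that $r'=\sqrt\ell\,b\,(Ip-1)$. For
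$j\ge2$ we have $\sqrt\ell\,h_jb\lesssim1/j$ on $A_j$. Therefore
\[
  \int_{A_j}|r'|\lesssim\frac{\eta_j}{j}\,,\qquad
  \Bigl|\int_{A_j}r'\Bigr|
  =\sqrt\ell\,\Bigl|\int_{A_j}(b-b(u_j))\,(Ip-1)\Bigr|\lesssim\frac{\eta_j}{j^2}\,.
\]
Integrating from $\frac12$ gives $|r|\lesssim\eta_j/j+j^{-3}\lesssim\eta_j/j$ on
$A_j$. On $A_1$ we have $|r'|\lesssim1/u$, so $|r(u)|\lesssim1+\log(u_1/u)$. Thus
\[
  \int_0^{1/2}r^2\lesssim u_1+\sum_j\frac{h_j\eta_j^2}{j^2}
  \lesssim J^{-7}+\frac{\kappa\wedge J}{J^7}\sum_jj^2\eta_j
  \lesssim\frac{\kappa\wedge J}{J^6}\,.\qedhere
\]
\end{proof}

\section{Proofs for Section~\ref{sec:mfvi}}

\subsection{Proofs for Section~\ref{sec:upper}}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
We may assume $\kl{\mu}{\pi}<\infty$. Since $\int e^{V/2}\dd\pi<\infty$, the
Donsker--Varadhan inequality gives $\int V\dd\mu<\infty$. So $\mu$ has a finite
first moment, and each factor has finite entropy.

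The function $V_i(x_i)\coloneqq\int V\prod_{j\ne i}\mu_j(\mathrm dx_j)$ is convex,
grows at least linearly, and is finite $\mu_i$-almost everywhere. Thus
$\nu_i\propto e^{-V_i}$ is a log-concave density. Replacing $\mu_i$ by $\nu_i$
lowers the objective by $\kl{\mu_i}{\nu_i}\ge0$. (This also proves \eqref{eq:mfe}
without smoothness.) After doing so successively for $i=1,\dots,d$, we may assume
that every $\mu_i$ is log-concave.

Let $\tilde\mu_i\le_{\rm cx}\mu_i$ be given by Proposition~\ref{prop:cx}. By
monotone convergence, the defining inequality of the convex order extends to lower
semicontinuous convex functions with values in $\R\cup\{\infty\}$. Replacing one
factor at a time and using Tonelli's theorem gives
$\int V\dd\tilde\mu\le\int V\dd\mu$. The entropy term increases by $O(d/J^3)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
By \eqref{eq:mfe}, the $i$th component of $\nabla\cV(q^\star)$ is
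$V_i'\circ q_i^\star=-I_i'\in L^2(0,1)$, and $I_i$ vanishes at $0$ and $1$. For
nondecreasing $q_i\in L^2(0,1)$, Fubini's theorem on each half of the interval
gives
\[
  -\int I_i'\,q_i=-\int I_i'\,\bigl(q_i-q_i(\tfrac12)\bigr)=\int I_i\dd q_i\,.
\]
For $q_i=q_i^\star$ this equals $1$. Hence
$\langle\nabla\cV(q^\star),q-q^\star\rangle=\sum_i(\int I_i\dd q_i-1)$. Adding
$\cH(q_i)-\cH(q_i^\star)=-\int\log(I_iq_i')$ proves the identity. Both $\cD$ and
$\cB$ are nonnegative, so $q^\star$ is optimal.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cea}]
The functional $\cD$ is $\ell$-strongly convex and $L$-smooth on $L^2(0,1)^d$, and
$\nabla\cD(q^\star)=0$. This gives the first inequality.

On the segment from $q$ to $\hat q$, convexity gives $\cB\le\cB(q)$. Since $q$
minimizes $\cD+\cB$, we have $\cD\ge\cD(q)$ on that segment. So
$G\coloneqq\nabla\cD(q)$ satisfies $\langle G,\hat q-q\rangle\ge0$. Co-coercivity
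of the gradient gives $\|G\|^2\le L\,\langle G,q-q^\star\rangle$. Therefore
\[
  \langle G,q-q^\star\rangle\le\langle G,\hat q-q^\star\rangle
  \le\sqrt{L\,\langle G,q-q^\star\rangle}\;\|\hat q-q^\star\|\,.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:free}, $\cF$ is finite somewhere on the closed convex set
$\cC_J^d$. So $\pi_J^\star$ exists and is unique. Apply
Proposition~\ref{prop:proj} to each $\pi_i^\star$ to obtain $\hat q\in\cC_J^d$.
This proves \eqref{eq:best}.

For $\kappa\ge J$, the bound \eqref{eq:gap} is Theorem~\ref{thm:free}. For
$\kappa<J$, Lemma~\ref{lem:split} bounds the gap by
\[
  \cB(\hat q)+\frac L2\,\|\hat q-q^\star\|^2
  \lesssim\frac{d\kappa}{J^4}+\frac{d\kappa^2}{J^6}\lesssim\frac{d\kappa}{J^4}\,.
\]
For $\kappa\ge J^2$, the bound \eqref{eq:min} follows from \eqref{eq:gap} and
\eqref{eq:growth}. For $\kappa<J^2$ it follows from Lemma~\ref{lem:cea}, because
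$\hat q$ minimizes $\cB$ over $\cC_J^d$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
Work in one coordinate. Let $\gamma$ be the standard Gaussian density and
$T\coloneqq q^\star\circ\Phi$, so that $T'=\gamma/(I\circ\Phi)$. Caffarelli's
contraction theorem gives $L^{-1/2}\le T'\le\ell^{-1/2}$
\cite[Theorem 5.4]{JCP}. Concavity of $I$ and the Mills ratio bound give
\[
  |(\log I\circ\Phi)'(x)|\le\frac{\gamma(x)}{\Phi(x)\wedge(1-\Phi(x))}\le1+|x|\,.
\]
So on a mesh interval $A\ni x$, both $\log T'$ and $\log I\circ\Phi$ oscillate by
$O(\delta_x)$, where $\delta_x\coloneqq\delta\,(1+|x|)\le2$.

The constant slope $\hat T'$ that minimizes $\int_A\phi(\hat T'/T')\,\gamma$ is the
$\gamma$-weighted harmonic mean of $T'$ on $A$. It is at least $L^{-1/2}$, so these
slopes minimize $\cB$ over the family. The function $f\coloneqq\hat T'/T'-1$
satisfies $|f|\lesssim\delta_x$ and $\int_Af\gamma=0$. Since
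$\hat T'-T'=f\gamma/(I\circ\Phi)$,
\[
  \sqrt\ell\int_A|\hat T'-T'|\lesssim\delta\,\delta_x\,,\qquad
  \sqrt\ell\,\Bigl|\int_A(\hat T'-T')\Bigr|\lesssim\delta\,\delta_x^2\,.
\]
Match $\hat T$ to $T$ at a knot nearest to $0$. Summing over intervals gives
\[
  \sqrt\ell\,|\hat T(x)-T(x)|\lesssim\delta^2(1+|x|)^3+(|x|-R)_+\,.
\]
Square, integrate against $\gamma$, sum over coordinates, and apply
Lemma~\ref{lem:cea}. The size bound follows because there are $2dR/\delta$
generators.
\end{proof}

\subsection{Proofs for Section~\ref{sec:lower}}

The statements are invariant under dilations, so we take $\ell=\frac34$. Let
\[
  K\coloneqq\max\{2,\lfloor\kappa\wedge J\rfloor\}\,,
\]
so that $K\le\kappa$ and $K\asymp\kappa\wedge J$. Let $n\in[44J,46J]$ be a multiple
of $K$, and put $h\coloneqq1/(3n)$. Then $h\asymp1/J$ and $Kh\le1$. Note that
$(\mathsf{SC})$ holds whenever
\begin{equation}\label{eq:admissible}
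  \tfrac34\,\Id\preceq\nabla^2V\preceq(1+M/4)\,\Id
  \qquad\text{for some }2\le M\le\kappa\,.
\end{equation}

\paragraph*{A family of one-dimensional targets.}
Fix a smooth $\chi:\R\to[0,1]$ that is supported in $(\frac14,\frac34)$ and equals
$1$ on $[\frac13,\frac23]$. Fix a smooth $\omega\ge0$ supported in
$[\frac13,\frac23]$ with integral $1$. Divide $[\frac13,\frac23]$ into intervals
$\Omega_k=[t_k,t_k+h]$, $k\in[n]$.

For $\xi\in\{0,1\}^n$ with at most $n/K$ ones, let $P_\xi$ vanish on $(0,\frac13]$
and solve $P_\xi'''(u)=K\sum_k\xi_k\,\chi((u-t_k)/h)$. Then $P_\xi$, $P_\xi'$, and
$P_\xi''$ are bounded by $1$. For a small universal $c_1>0$, put
\[
  q^\xi\coloneqq\Phi^{-1}+c_1\chi P_\xi\,.
\]
This is the quantile function of a smooth density $e^{-v_\xi}$. On
$[\frac14,\frac34]$ we have $(q^\xi)'\asymp1$ and $|(q^\xi)''|\lesssim1$. The
identity $v''\circ q=q'''/(q')^3-2(q'')^2/(q')^4$ gives
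\[
  v_\xi''\circ q^\xi=1+O(c_1)+c_1P_\xi'''/((q^\xi)')^3\,.
\]
Fix $c_1$ so that $\frac78\le v_\xi''\le1+K/8$.

Define $\zeta_k(u)\coloneqq-\omega'''((u-t_k)/h)$. If $\xi_k=1$, then
$v_\xi''\circ q^\xi\gtrsim K$ on the support of $\zeta_k$. We test quantile
functions with
\begin{equation}\label{eq:test}
  \Lambda_k(f)\coloneqq\frac1{h^2}\int\zeta_kf
  =\frac1h\int\omega''\Bigl(\frac{u-t_k}h\Bigr)\dd f(u)
  =h\int\omega\Bigl(\frac{u-t_k}h\Bigr)f'''(u)\dd u\,.
\end{equation}
The second form holds if $f$ has bounded variation on $\Omega_k$, and the third if
$f$ is smooth there. In particular,
\begin{equation}\label{eq:signal}
  \Lambda_k(q^\xi)=\Lambda_k(\Phi^{-1})+\sigma\xi_k\,,\quad
  \sigma\coloneqq c_1Kh^2\,,\qquad
  \sum_k\Lambda_k(f)^2\lesssim h^{-3}\,\|f\|^2\,.
\end{equation}

\paragraph*{Choosing a target for a given family.}
Let $D\in\{d-1,d\}$ be positive. For an array $\xi\in\{0,1\}^{D\times n}$ with rows
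$\xi_i$, let $\pi^\xi$ be the product measure with quantile functions $q^{\xi_i}$,
and write $v_i\coloneqq v_{\xi_i}$. For a quantile map $q$, define
$z(q)\in\R^{Dn}$ by $z_{ik}(q)\coloneqq\Lambda_k(q^{\xi_i}-q_i)$.

\begin{lemma}\label{lem:choice}
If $\cP$ has dimension at most $5Jd$, there are an array $\xi$ with $n/K$ ones in
each row and a vector $\theta\in\R^{Dn}$ such that
\[
  |\theta|^2\asymp\frac d{Kh}\,,\qquad
  \sum_{|\theta_{ik}|>2}\theta_{ik}^4\lesssim\frac d{K^2h}\,,\qquad
  \langle\theta,z(q)\rangle=\sigma|\theta|^2\quad\text{for all }\mu_q\in\cP\,.
\]
\end{lemma}

\begin{proof}
Split each row into groups of $K$ entries. Independently in each group, put a
single $1$ at a uniformly random position. The covariance of $\xi$ is $\Pi/K$,
where $\Pi$ is an orthogonal projection of rank $Dn(1-1/K)\ge Dn/2$.

By \eqref{eq:signal}, the vectors $z(q)-\sigma(\xi-\E\xi)$, for $\mu_q\in\cP$, do
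not depend on $\xi$. They span a subspace $S$ of dimension at most
$5Jd+1\le Dn/4$. Let $\theta$ be the projection of $\xi-\E\xi$ onto $S^\perp$. The
last claim then holds for every $\xi$. Moreover,
\[
  |\theta|^2\le\frac{Dn}K\,,\qquad
  \E|\theta|^2\ge\frac{\operatorname{tr}\Pi-\dim S}K\ge\frac{Dn}{4K}\,.
\]
So $|\theta|^2\ge Dn/(8K)$ with probability at least $\frac18$.

Each $\theta_{ik}$ is a sum over groups of independent centered variables $Y$ with
$|Y|\le1$, and their total variance is at most $1/K$. Apply
$\E e^{\pm\lambda Y}\le\exp(e^\lambda\,\E Y^2)$ with $\lambda=\log(2K)$ to get
$\E(2K)^{|\theta_{ik}|}\le2e^2$. Since $t^4\lesssim K^{-2}(2K)^t$ for $t>2$, we
obtain $\E[\theta_{ik}^4\mathbf 1_{|\theta_{ik}|>2}]\lesssim K^{-2}$. By Markov's
inequality the second claim holds with probability at least $\frac{15}{16}$. Some
$\xi$ therefore satisfies all three.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
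Apply Lemma~\ref{lem:choice} with $D=d$, and take $\pi=\pi^\xi$. Let
$\mu_q\in\cP$ and $z=z(q)$. Then $|z|\ge\sigma|\theta|$, so \eqref{eq:signal} gives
\[
  W_2^2(\mu_q,\pi)\gtrsim h^3\sigma^2|\theta|^2\asymp dKh^6\,.
\]

For the KL bound we may assume that $\mu_q$ has a density. Let $\cB_{ik}$ be the
contribution of coordinate $i$ and the interior of $\Omega_k$ to $\cB(q)$. The
profiles are comparable to $1$ there. The second form in \eqref{eq:test}, together
with \eqref{eq:phi}, gives $|z_{ik}|\lesssim\cB_{ik}/h+\sqrt{\cB_{ik}/h}$. Also
$\cD(q)\gtrsim h^3|z|^2$, by strong convexity and \eqref{eq:signal}. By
Lemma~\ref{lem:split},
\[
  \kl{\mu_q}{\pi}\gtrsim h\sum_{i,k}\Psi(z_{ik})\,,\qquad
  \Psi(x)\coloneqq(|x|\wedge x^2)+h^2x^2\,.
\]
For all real $t$ and $x$ we have $tx\le\Psi(x)+t^2+t^4/h^2$. For $|x|\le1$ this
follows from $tx\le x^2+t^2$. For $|x|>1$ it follows from
$|tx|\le|x|+t^2|x|\le|x|+h^2x^2+t^4/h^2$.

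Apply this with $t=c\sigma\theta_{ik}$. Since $\sigma\le h$ and
$\sum\theta_{ik}^4\lesssim|\theta|^2$, we get
\[
  \sum_{i,k}\Psi(z_{ik})\ge(c-c^2-Cc^4)\,\sigma^2|\theta|^2\,.
\]
For a small universal $c$ this gives
$\kl{\mu_q}{\pi}\gtrsim h\sigma^2|\theta|^2\asymp dKh^4$.
\end{proof}

\paragraph*{Amplifying the bias.}
Now let $D=d-1\ge1$, and write points as $(x,y)\in\R^{d-1}\times\R$. Let
$\pi^0\coloneqq\pi^\xi\otimes\mathcal N(0,1)$, with potential $V^0$ and quantile
map $q^0$. Given a quantile map $q$, draw $u\sim\rho$ and set
\[
  (X,Y)\coloneqq q^0(u)\,,\quad(e,e_d)\coloneqq(q-q^0)(u)\,,\quad
  X_t\coloneqq X+te\,,\quad W\coloneqq\|q-q^0\|\,.
\]
For a function $g(x)=\sum_{i<d}g_i(x_i)$, define
\[
  \Delta\coloneqq-\E\langle\nabla g(X),e\rangle\,,\qquad
  R^2\coloneqq\int_0^1\E\sum_{i<d}|g_i''(X_{t,i})|\,e_i^2\dd t\,.
\]
In the next lemma, the implied constants in the conclusions depend only on those in
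the hypotheses.

\begin{lemma}\label{lem:amp}
Let $K\le M<\infty$, $a\gtrsim1$, and $g_i'\in C_c^\infty(\R)$. Suppose that
\begin{equation}\label{eq:g}
\begin{gathered}
  |g_i'|\lesssim1\,,\qquad|g_i''|\lesssim v_i''\,,\qquad|g_i'g_i'''|\lesssim Kv_i''\,,\\
  \E g(X)^2\lesssim a^2\,,\qquad\E|\nabla g(X)|^2\lesssim Ma^2\,.
\end{gathered}
\end{equation}
Then there is a smooth $V$ with
$\frac67\nabla^2V^0\preceq\nabla^2V\preceq(1+M/4)\,\Id$, whose mean-field solution
is $\pi^0$, and with the following property. If $\int\partial_yV\dd\mu_q=0$,
$W+R\lesssim a$, and $|\Delta|\lesssim a^2$, then
\begin{equation}\label{eq:amp}
  \frac{|\Delta|}a\lesssim W+\sqrt{\frac KM}\,R+\frac{R^2}a\,.
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Construction.} Define
\[
  s(x,y)\coloneqq g(x)+ay\,,\qquad m(x)\coloneqq a^2+\frac{|\nabla g(x)|^2}M\,,
  \qquad U\coloneqq\sqrt{s^2+m^2}\,.
\]
Let $U_i$ be the conditional expectation of $U$ given the $i$th coordinate, under
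$\pi^0$. For a small constant $c_2>0$, set
\[
  V\coloneqq V^0+c_2\Bigl(U-\sum_{i=1}^dU_i\Bigr)\,.
\]
The added term has constant conditional expectation given any one coordinate. So
$\pi^0$ solves the mean-field equations for $V$.

\textbf{Curvature.} We have
\[
  \nabla^2U=\frac sU\,\nabla^2s+\frac mU\,\nabla^2m
  +\frac{(m\nabla s-s\nabla m)^{\otimes2}}{U^3}\,.
\]
The matrices $\nabla^2s$ and $\nabla^2m$ are diagonal, with entries $g_i''$ and
$2((g_i'')^2+g_i'g_i''')/M$. Both entries are $O(v_i'')$, because
$v_i''\le K\le M$.

The last matrix is positive semidefinite. Its quadratic form in a unit direction
$w$ is at most $((\partial_ws)^2+(\partial_wm)^2)/m$. This is $O(M)$, because
$|\nabla s|^2\le Mm$ and $|\nabla m|\lesssim|\nabla g|$. In a coordinate direction
it is $O(1)$, because $|g_i'|+|\partial_im|\lesssim1$, $\partial_ys=a$, and
$m\ge a^2\gtrsim1$.

Hence $-C\nabla^2V^0\preceq\nabla^2U\preceq CM\,\Id$. Also $|U_i''|\lesssim v_i''$
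for $i<d$, and $|U_d''|\le1$. A small $c_2$ gives the stated Hessian bounds, and
$|\partial_y^2V|\lesssim1$. By Lemma~\ref{lem:split}, $\pi^0$ is the mean-field
solution.

\textbf{Stationarity in $y$.} Both $\E\,\partial_yV(X,Y)$ and
$\E\,\partial_yV(X_1,Y+e_d)$ vanish. Since $|\partial_y^2V|\lesssim1$, and only $U$
couples $x$ with $y$, it follows that
\[
  \bigl|\E[\partial_yU(X_1,Y)-\partial_yU(X,Y)]\bigr|\lesssim W\,.
\]
Now $\partial_yU=as/U$. Evaluating all functions at $(X_t,Y)$, this reads
\begin{equation}\label{eq:path}
  \Bigl|\int_0^1\E\Bigl[\Gamma_t\,\langle\nabla g,e\rangle
  -\frac{asm}{U^3}\,\langle\nabla m,e\rangle\Bigr]\dd t\Bigr|\lesssim W\,,
  \qquad\Gamma_t\coloneqq\frac{am^2}{U^3}\in\Bigl(0,\frac1a\Bigr]\,.
\end{equation}
We record two estimates:
\begin{equation}\label{eq:two}
  \int_0^1\E|\nabla^2g(X_t)\,e|^2\dd t\lesssim KR^2\,,\qquad
  \E\bigl|\langle\nabla g(X_t),e\rangle+\Delta\bigr|\lesssim R^2+W\,.
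\end{equation}
The first uses $|g_i''|\lesssim K$. For the second, replacing $X_t$ by $X$ costs at
most $R^2$. The summands of $\langle\nabla g(X),e\rangle$ are independent and
$|g_i'|\lesssim1$, so its variance is $O(W^2)$.

We have $|asm/U^3|\le m^{-1/2}$ and
$|\langle\nabla m,e\rangle|\le2\sqrt{m/M}\,|\nabla^2g\,e|$. The second term in
\eqref{eq:path} therefore contributes $O(\sqrt{K/M}\,R)$. Using \eqref{eq:two} and
$a\gtrsim1$ for the first term,
\[
  |\Delta|\int_0^1\E\Gamma_t\dd t\lesssim W+\sqrt{K/M}\,R+R^2/a\,.
\]

It remains to show that $\E\Gamma_t\gtrsim1/a$. By \eqref{eq:g} and \eqref{eq:two},
\[
  \E\,m(X_t)\lesssim a^2+\frac KM\,R^2\lesssim a^2\,,\qquad
  \E|s(X_t,Y)|\lesssim a+|\Delta|+R^2+W\lesssim a^2\,.
\]
So $\E U\lesssim a^2$. Jensen's inequality gives
$\E\Gamma_t\ge a^5\,(\E U)^{-3}\gtrsim1/a$.
\end{proof}

When $M\le\kappa$, this potential satisfies \eqref{eq:admissible}, because
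$\frac67\cdot\frac78=\frac34$.

\begin{proof}[Proof of Theorem~\ref{thm:amp}]
If $d=1$, then $J=1$ and both parts follow from Theorem~\ref{thm:lower}. Assume
$d\ge2$. A KL minimizer over a translation-invariant family satisfies
$\int\nabla V\dd\mu=0$, since translations preserve entropy.

\textbf{Part 1.} Take $\xi$ and $\theta$ from Lemma~\ref{lem:choice} with $D=d-1$.
Let $\tilde\theta_{ik}\coloneqq\theta_{ik}\mathbf 1_{|\theta_{ik}|\le2}$, and define
\[
  g_i'\circ q^{\xi_i}\coloneqq h\sum_k\tilde\theta_{ik}\,\zeta_k\,,\qquad
  \E g_i(X_i)=0\,,\qquad M\coloneqq K\,,\qquad a\coloneqq\frac{\sqrt d\,h}K\,.
\]
The assumption on $d$ gives $a\gtrsim1$. We check \eqref{eq:g}. The chain rule
gives $|g_i'|\lesssim h$, $|g_i''|\lesssim1$, and $|g_i'''|\lesssim1/h$. The
function $g_i\circ q^{\xi_i}$ varies by $O(h^2)$ within each $\Omega_k$. Its net
change across $\Omega_k$ is $O(h^3)$, because $\int\zeta_k=0$ and $(q^{\xi_i})''$ is
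bounded. Thus $|g_i|\lesssim h^2$, and by independence
$\E g(X)^2\lesssim dh^4\le a^2$. Finally,
$\E|\nabla g(X)|^2\lesssim h^3|\theta|^2\lesssim Ka^2$.

Let $V$ be given by Lemma~\ref{lem:amp}, and put
$W_0\coloneqq\sqrt d\,Kh^3=aK^2h^2\le a$. For $\mu_q\in\cP$, we have
$\Delta=h^3\langle\tilde\theta,z(q)\rangle$. Lemma~\ref{lem:choice} and
\eqref{eq:signal} give $|\theta-\tilde\theta|\lesssim\sqrt{d/h}/K$ and
$|z(q)|\lesssim h^{-3/2}W$. Hence
\begin{equation}\label{eq:bias}
  \Delta=h^3\sigma|\theta|^2+O(aW)\,,\qquad
  h^3\sigma|\theta|^2\asymp dh^4=aW_0\,.
\end{equation}
Suppose that $\int\nabla V\dd\mu_q=0$. We must show $W\gtrsim W_0$, so we may
assume $W\le W_0$. Then $R\lesssim W\le a$ and $|\Delta|\lesssim a^2$. Now
\eqref{eq:amp} gives $|\Delta|\lesssim aW$, and \eqref{eq:bias} gives
$W_0\lesssim W$.

\textbf{Part 2.} Let $C_1\ge2$ be a large universal constant. If $\kappa<C_1J$ or
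$J<C_1^2$, then $\kappa\wedge J^2\lesssim\kappa\wedge J$, and Part 1 applied to
$\cP_J$ suffices. Otherwise $K=J$, and $M\coloneqq\kappa\wedge(J^2/C_1)$ satisfies
\[
  C_1J\le M\le J^2/C_1\,.
\]
Until $C_1$ is chosen below, no implied constant depends on it.

The mesh of $\cC_J$ has $2J-1<n$ interior knots, so some $\Omega_k$ lies inside a
single cell. Let every row of $\xi$ have a single $1$, at position $k$. Define
\[
  g_i'\circ q^{\xi_i}\coloneqq\zeta_k\,,\qquad\E g_i(X_i)=0\,,\qquad
  a\coloneqq\sqrt{dh/M}\,.
\]
Since $d\ge J^4$, we have $a\gtrsim1$. Here $|g_i'|\lesssim1$, $|g_i''|\lesssim K$,
and $|g_i'''|\lesssim K^2$, and these derivatives are supported where
$v_i''\gtrsim K$. Up to an additive constant, $g_i\circ q^{\xi_i}$ is $O(h)$ on
$\Omega_k$ and $O(h^2)$ elsewhere. So $\E g(X)^2\lesssim dh^3\le a^2$. Also
$\E|\nabla g(X)|^2\lesssim dh=Ma^2$. Thus \eqref{eq:g} holds.

Let $V$ be given by Lemma~\ref{lem:amp}, and let $\mu_q=\pi_J^\star$. Put
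$W_0\coloneqq\sqrt{dMh^5}=aMh^2\le a$. Each $q_i$ is quadratic on $\Omega_k$, so
$\Lambda_k(q_i)=0$. Moreover, $(\Phi^{-1})'''$ is positive and bounded on
$\Omega_k$. By \eqref{eq:test} and \eqref{eq:signal},
\[
  \Delta=h^2\sum_{i<d}\Lambda_k(q^{\xi_i})\asymp dh^3=aW_0\,.
\]
Next, $|g_i''|\lesssim v_i''$ and $\nabla^2V\succeq\frac67\nabla^2V^0$.
Lemma~\ref{lem:cea}, with smoothness constant $1+M/4$, and
Proposition~\ref{prop:proj} therefore give
\[
  R^2\lesssim\langle\nabla\cD(q),q-q^0\rangle\lesssim MdJ^{-5}\asymp W_0^2\,.
\]
If $W\le W_0$, then \eqref{eq:amp} applies and yields
\[
  W_0\lesssim W+\Bigl(\sqrt{J/M}+M/J^2\Bigr)W_0\le W+2C_1^{-1/2}\,W_0\,.
\]
For $C_1$ large we can absorb the last term. In either case
$W^2\gtrsim W_0^2\asymp d\,(\kappa\wedge J^2)/J^5$, as claimed.
\end{proof}

\subsection{Proofs for Section~\ref{sec:alg}}

\begin{proof}[Proof of Corollary~\ref{cor:alg}]
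Choose $J$ so that \eqref{eq:min} gives
$\sqrt\ell\,W_2(\pi_J^\star,\pi^\star)\le\eps/2$, and write
$\pi_J^\star=\mu_{q_J}$. On the linear span of $\cC_J^d$, the functional $\cV$ is
$\ell$-strongly convex and $L$-smooth. The entropy term, extended by $+\infty$
outside $\cC_J^d$, is proper, closed, and convex. For such a sum,
\cite[Theorem 10.42]{Beck} states that
\[
  \cF(q^{(t)})-\cF(q_J)\le(1-\kappa^{-1/2})^t
  \Bigl(\cF(q^{(0)})-\cF(q_J)+\frac\ell2\,\|q^{(0)}-q_J\|^2\Bigr)\,.
\]
By strong convexity and $\cF\ge0$, the last factor is at most $2\cF(q^{(0)})$. We
have $\cV(q^{(0)})\le\min V+d/24$, $\sum_i\cH(q_i^{(0)})=\frac d2\log L$, and
$\log Z\le-\min V+\frac d2\log(2\pi/\ell)$. So
$\cF(q^{(0)})\lesssim d\log(2\kappa)$. After the stated number of steps the gap is
at most $\eps^2/8$, and hence $\sqrt\ell\,\|q^{(t)}-q_J\|\le\eps/2$. The triangle
inequality finishes the proof.
\end{proof}

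\end{document}
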